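# On Exponential Stabilization of Spin Systems with Delayed Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liang, Amini and Mason proved that a feedback with parameters $\alpha,\beta,\gamma$ stabilizes a continuously measured spin-$\frac12$ exponentially, provided it acts instantaneously. We study the same feedback under an arbitrary bounded, deterministic, time-varying delay, which is not compensated. For $\beta>1$, we prove that almost sure exponential stabilization holds for every such delay if and only if $\gamma$ is at most an explicit constant $\gamma_c$. Below $\gamma_c$, the target is also exponentially stable in mean, and we bound the Lyapunov exponent. Above $\gamma_c$, we construct a periodic delay under which convergence has probability zero from every mixed state. These results hold for the two extremal eigenstates of any spin. For the other eigenstates, the threshold is again $\gamma_c$ once the feedback is saturated at a sufficiently low level, and the case $\gamma=\gamma_c$ is left open.

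## I. Introduction

The state of a continuously observed quantum system, conditioned on the measurement record, solves a stochastic master equation [4]. If a spin is measured along a fixed axis and left uncontrolled, it collapses to a random eigenstate. Feedback is used to select this eigenstate.

Globally stabilizing feedback laws were obtained in [5] for spin-$\frac12$ and in [6] for arbitrary spin. In [1], Liang, Amini and Mason consider a spin-$\frac12$ with target $\bar\rho$ and the feedback
$$\alpha\,(1-\mathrm{Tr}(\rho\bar\rho))^{\beta/2}-\gamma\,\mathrm{Tr}(i[\sigma_y,\rho]\bar\rho).$$
They prove almost sure exponential convergence for $\beta\ge1$, $\gamma\ge0$ and $\alpha$ in a suitable range. In [2], they treat arbitrary spin. There the Lyapunov exponent is at most $-\eta M$ for extremal eigenstates and, with another feedback, at most $-\eta M/2$ for the others. Here $M$ and $\eta$ are the strength and efficiency of the measurement. Later work covers uncertain parameters [3] and noise-assisted feedback [7]; see the review [8].

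The theorems of [1]–[3] assume instantaneous feedback, and all three papers list delays as a direction for further research. Kashima and Yamamoto [9] give a sufficient condition for convergence under a given delay. They check it numerically for an instance of the above feedback with $\beta=2$. Switching controllers for constant delays are designed in [10]–[12], and a known delay is compensated in discrete time in [13]. The global results in these papers concern asymptotic convergence. To our knowledge, neither exponential convergence nor an exact gain margin was known for the above feedback under delay.

We make three contributions. Throughout, delays are deterministic and bounded, and may vary arbitrarily in time.

1. For spin-$\frac12$, $\alpha>0$ and $\beta>1$, the feedback of [1] is almost surely exponentially stabilizing for every delay **if and only if**
$$\gamma\int_0^\infty e^{-Mt/2}|\cos\omega t|\,dt\le1,$$
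where $\omega$ is the transition frequency (Corollary IV.5). The necessity uses a time-varying delay.

2. For $\beta>1$, we obtain the corresponding threshold for every spin and every target eigenstate (Theorems IV.3 and IV.4). For non-extremal targets we saturate the feedback, at a level independent of the delay, and exclude the critical gain. Strictly below the threshold, we prove exponential stability in mean and bound the Lyapunov exponent. For $\gamma=0$, the bound is $-\eta M$ for every delay.

3. Every controller allowed by the main theorem of [1], including those with $\beta=1$ or large $\gamma$, tolerates all sufficiently small delays. It is then exponentially stabilizing both in mean and almost surely (Theorem IV.3(c)).

Several ideas come from earlier work. The comparison with a constant control is from [6], and square roots of populations are used as Lyapunov functions in [2], [7]. Our local estimate is a small-gain argument of Halanay type [14], and destabilization by sawtooth delays is a classical idea going back to Myshkis. At the critical gain we combine a fractional moment with a change of measure, as in [15]. The Appendix uses a short-time Gaussian approximation in the spirit of [16].

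Section II introduces the model and the stability notions. Section III describes the dynamics near the target. Section IV contains the stabilization theorem and its converse, and Section V gives an example.

## II. Preliminaries

### A. System description

Let $J\in\{\frac12,1,\frac32,\dots\}$ and $N=2J+1$. Let $J_y,J_z$ be the angular momentum matrices and $\mathcal S$ the set of $N\times N$ density matrices. Fix $\omega\in\mathbb R$, $M>0$ and $\eta\in(0,1]$, and put $\sigma=\sqrt{\eta M}$. The state obeys
$$
\begin{aligned}
d\rho_t={}&\Big(-i[\omega J_z+u_tJ_y,\rho_t]-\tfrac M2[J_z,[J_z,\rho_t]]\Big)dt\\
&+\sigma\big(J_z\rho_t+\rho_tJ_z-2\mathrm{Tr}(J_z\rho_t)\rho_t\big)dW_t,
\end{aligned}\tag{1}
$$
where $W$ is a standard Wiener process. For $J=\frac12$, this is the model of [1].

Fix an eigenvalue $m$ of $J_z$, and label the standard basis so that $J_ze_k=(m+k)e_k$. The target is $\bar\rho=e_0e_0^*$. It is *extremal* if $m=\pm J$, which always holds for spin-$\frac12$. In that case all indices $k\ne0$ have the same sign.

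The matrix $D=-iJ_y$ is real, antisymmetric and tridiagonal, with nonzero entries next to the diagonal. Write $w=De_0=\sum_kw_ke_k$, so that only $w_{\pm1}$ can be nonzero. Quantities carrying an index outside the basis are set to zero. We have
$$|w|^2=\tfrac12\big(J(J+1)-m^2\big),\qquad |w|_1:=|w_1|+|w_{-1}|.$$

Put $p=\mathrm{Tr}(\rho\bar\rho)$ and $V=\sqrt{1-p}$. For $\alpha>0$, $\beta\ge1$, $\gamma\ge0$ and a saturation level $U\in(0,\infty]$, define
$$
f(\rho)=\alpha V^\beta-2\gamma\,\mathrm{Tr}(i[J_y,\rho]\bar\rho),\qquad u(\rho)=\max\{-U,\min\{U,f(\rho)\}\}.\tag{2}
$$
For $J=\frac12$ and $U=\infty$, this is the feedback of [1].

A *delay* is a deterministic Borel function $\tau:[0,\infty)\to[0,\bar\tau]$ with $0<\bar\tau<\infty$. The loop is closed by
$$u_t=u(\rho_{t-\tau(t)}),\tag{3}$$
starting from a continuous history $[-\bar\tau,0]\to\mathcal S$. As in [9], equation (1) contains the input actually applied.

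If $\inf\tau>0$, the control is known in advance, and the solution is constructed in $\mathcal S$ step by step [6]. In general, the laws associated with the delays $\max\{\tau,\epsilon\}$ are tight. Since $u$ is continuous, their limit points as $\epsilon\to0$ are weak solutions. Our statements hold for every weak solution, realized on path space, and uniqueness is not needed.

Conditionally on the past of a finite stopping time, the shifted process is again a solution, with a shifted delay. We call this *restarting*. Constants never depend on the history or on the solution.

### B. Stochastic stability

The Bures distance to the target is $d_B(\rho,\bar\rho)=(2-2\sqrt p)^{1/2}$, so that $V\le d_B\le\sqrt2\,V$. Let $d_0$ be its maximum over the history.

**Definition II.1.** The target is

1. *exponentially stable in mean* if there are $C,\lambda>0$ such that $\mathbb E\,d_B(\rho_t,\bar\rho)\le Cd_0e^{-\lambda t}$ for every history;
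2. *almost surely exponentially stable* if, for every history, the Lyapunov exponent $\limsup_{t\to\infty}t^{-1}\log d_B(\rho_t,\bar\rho)$ is a.s. negative.

**Notation II.2.** For $r<M/2$, let
$$I(r)=\int_0^\infty e^{(r-M/2)t}|\cos\omega t|\,dt.$$
The critical gain is
$$
\gamma_c=\frac1{4|w|^2I(0)}=\frac{M^2+4\omega^2}{4\big(J(J+1)-m^2\big)\big(M+2\omega/\sinh\frac{\pi M}{4\omega}\big)},\tag{4}
$$
where the term containing $\sinh$ is zero if $\omega=0$. We also set
$$\theta=0\quad\text{if }\beta>1,\qquad \theta=2\alpha|w|_1/\sigma^2\quad\text{if }\beta=1.$$

## III. Dynamics near the Target Eigenstate

When $p>0$, let $R=\rho/p$ and define, for $k\neq0$,
$$a_k=\sqrt{R_{kk}},\qquad \xi_k=R_{k0},\qquad S=\sum_{k\ne0}a_k,\qquad \chi=\sum_{k=\pm1}w_k\,\mathrm{Re}\,\xi_k.$$
Set $S=\infty$ when $p=0$. Positivity of $\rho$ gives $|R_{jk}|\le a_ja_k$ and $|\xi_k|\le a_k$. Moreover,
$$V\le S\le\sqrt{N/p}\;V,\qquad |\chi|\le|w|S,\qquad f=\alpha V^\beta-4\gamma p\chi.$$

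Introduce
$$Y_t=W_t+2\sigma\int_0^t\big(\mathrm{Tr}(J_z\rho_s)-m\big)ds.$$
Its drift is bounded in modulus by $4J\sigma\min\{1,S^2\}$. Define
$$G^k_{s,t}=e^{k\sigma(Y_t-Y_s)-k^2\sigma^2(t-s)},\qquad g^k_{s,t}=e^{k\sigma(Y_t-Y_s)-(M+\sigma^2)(t-s)/2},$$
the latter for $k=\pm1$. Let $\hat G^k,\hat g^k$ be the same expressions with $W$ in place of $Y$.

**Lemma III.1.** On any interval $[t_0,t]\subset[0,\infty)$ on which $p>0$,
$$a_k(t)=G^k_{t_0,t}a_k(t_0)+\int_{t_0}^tG^k_{s,t}\,u_s\Big(w_k\frac{\mathrm{Re}\,\xi_k(s)}{a_k(s)}+O(S_s+S_s^2)\Big)ds,\tag{5}$$
where the integrand is zero when $a_k(s)=0$. For $k=\pm1$,
$$\xi_k(t)=e^{-ik\omega(t-t_0)}g^k_{t_0,t}\xi_k(t_0)+\int_{t_0}^te^{-ik\omega(t-s)}g^k_{s,t}\,u_s\big(w_k+O(S_s+S_s^2)\big)ds.\tag{6}$$
The implied constants depend only on $J$.

*Proof.* Itô's formula gives
$$dR_{jk}=R_{jk}\Big[\big(-i\omega(j-k)-\tfrac M2(j-k)^2\big)dt+\sigma(j+k)\,dY\Big]+u\,\Theta_{jk}\,dt,$$
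with $\Theta=[D,R]+2\chi R$. Since $R_{00}=1$, for $k\ne0$ we have
$$\Theta_{k0}=w_k+O(S+S^2),\qquad \Theta_{kk}=2w_k\mathrm{Re}\,\xi_k+a_k\,O(S+S^2).$$
Variation of constants yields (6). It also shows that $R_{kk}/(G^k_{t_0,\cdot})^2$ is absolutely continuous, with derivative $u\Theta_{kk}/(G^k_{t_0,\cdot})^2$. Apply the chain rule to $(R_{kk}/(G^k_{t_0,\cdot})^2+\epsilon)^{1/2}$ and let $\epsilon\to0$. Since $\Theta_{kk}/a_k$ is locally bounded, dominated convergence gives (5). $\square$

The next lemma bounds the gains around the loop. Let $\zeta\ge0$ be a stopping time such that $S\le\epsilon\le1$ on $[-\bar\tau,\zeta]$, and put $\delta=\max_{[-\bar\tau,0]}S$. For $r\ge0$ and $T<\infty$, set
$$\|X\|=\sup_{t\le T}\,e^{rt}\,\mathbb E\big[|X_t|;\,t<\zeta\big].$$
The supremum starts at $-\bar\tau$ for functions of the state and at $0$ for controls. These norms are finite for all processes considered below.

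**Lemma III.2.** For fixed $r$ and sufficiently small $\epsilon$,
$$\|S\|\le\delta+\Big(\frac{|w|_1}{\sigma^2/2-r}+o(1)\Big)\|u\|\qquad\text{if }r<\sigma^2/2,\tag{7}$$
$$\|\chi\|\le|w|\delta+\big(|w|^2I(r)+o(1)\big)\|u\|\qquad\text{if }r<M/2,\tag{8}$$
$$\|u\|\le e^{r\bar\tau}\big(\alpha\|S^\beta\|+4\gamma\|\chi\|\big).\tag{9}$$
Here $o(1)\to0$ as $\epsilon\to0$, uniformly in $T$ and in the delay. Moreover, for $0\le t\le T-1$,
$$\mathbb E\Big[\sup_{t\le s\le t+1}S_{s\wedge\zeta};\,t<\zeta\Big]\le Ce^{-rt}\big(\|S\|+\|u\|\big).\tag{10}$$

*Proof.* For $s\le t\le\zeta$, we have $G^k_{s,t}\le e^{C\epsilon^2(t-s)}\hat G^k_{s,t}$, and likewise for $g^k$. The hatted factors are independent of $\mathcal F_s$ and satisfy
$$\mathbb E\hat G^k_{s,t}=e^{-k^2\sigma^2(t-s)/2},\qquad \mathbb E\hat g^k_{s,t}=e^{-M(t-s)/2}.\tag{11}$$
Take absolute values in (5) and in the real part of (6). Insert these bounds, use $\mathbf 1_{t<\zeta}\le\mathbf 1_{s<\zeta}$, and take expectations. This proves (7) and (8). The factor $|\cos\omega t|$ in $I(r)$ appears because $u_sw_k$ is real.

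Inequality (9) follows from $|u(\rho)|\le\alpha S^\beta+4\gamma|\chi|$, because $t-\tau(t)$ is a deterministic time in $[t-\bar\tau,t]$.

For (10), apply (5) from time $t$. The variable $\max_k\sup_{s\le s'\le s+1}\hat G^k_{s,s'}$ is integrable and independent of $\mathcal F_s$, so expectations can be taken as before. $\square$

## IV. Exponential Stabilization by Delayed Feedback

### A. Global exponential stabilization

With a delay, the state must stay near the target for a whole delay interval before a local estimate applies. Let $T_\delta$ be the first time $t\ge0$ such that $S\le\delta$ on $[t-\bar\tau,t]$.

**Lemma IV.1.** Suppose that the target is extremal, or that $\theta+\gamma/\gamma_c<1$. There is $U_0\in(0,\infty]$, independent of $\bar\tau$ and infinite in the extremal case, with the following property. For all $U\le U_0$, $\bar\tau>0$ and $\delta>0$, there are $T,\pi_0>0$ such that
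$$\mathbb P(T_\delta\le T)\ge\pi_0$$
for every history and every delay bounded by $\bar\tau$.

*Proof.* We use three steps. Let $\bar U=\sup_{\mathcal S}|u|$ and $u_*=\min\{\alpha,U\}$.

**Step 1: the target becomes populated.** Let $\mathcal L$ be the drift of (1) with constant control $u_*$. Along $e^{t\mathcal L}\rho$, the squared Hilbert–Schmidt norm has derivative $-M\|[J_z,\cdot]\|_{\rm HS}^2$. A trajectory of constant norm is therefore diagonal. It then commutes with $J_y$, so it equals $\mathrm{Id}/N$. By LaSalle's principle and linearity, there is $T_1$ such that $(e^{T_1\mathcal L}\rho)_{00}\ge1/(2N)$ for all $\rho\in\mathcal S$.

For $p_*>0$, let $\Delta=\sup_{p\le p_*}|u(\rho)-u_*|$. Let $\pi$ be the probability that $p_t\ge p_*$ for some $t\in[0,\bar\tau+T_1]$. Apply Duhamel's formula to $\mathbb E\rho_t$ on $[\bar\tau,\bar\tau+T_1]$. Since $e^{t\mathcal L}$ contracts the trace norm,
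$$p_*+\pi\ \ge\ \mathbb E\,p_{\bar\tau+T_1}\ \ge\ \frac1{2N}-2JT_1(\Delta+2\bar U\pi).$$
Thus $\pi$ has a positive lower bound as soon as $p_*+2JT_1\Delta\le1/(4N)$.

We have $|f-\alpha|\le C\sqrt p$. For an extremal target, it suffices to take $p_*$ small. For a non-extremal target, fix $p_*\le1/(4N)$ such that $f\ge\alpha/2$ on $\{p\le p_*\}$, and require $U_0\le\alpha/2$. Then $\Delta=0$, and $p_*$ does not depend on $U$.

**Step 2: the state enters a small neighborhood.** Restart when $p\ge p_*$, so that $S_0\le S_*:=\sqrt{N/p_*}$. Fix $\epsilon\in(0,1]$, $v\in\mathbb R$ and $z>0$ with $e^{4J\sigma z}\le1+\epsilon$. The drift of $Y$ is bounded. By Girsanov's theorem and the Cauchy–Schwarz inequality, for each $T_2$ the event
$$\{|Y_t-vt|\le z\ \text{ for all }t\le T_2\}\tag{12}$$
has probability bounded below, uniformly over solutions. We work on this event.

The process $\tilde S=\sum_{k\neq0}e^{-k\sigma(Y_t-vt)}a_k$ is within a factor $2$ of $S$. By (5), for almost every $t$,
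$$\tilde S'\le-\kappa\tilde S+C_1\bar U(1+\tilde S^2),\qquad \kappa=\min_{k\ne0}(k^2\sigma^2-k\sigma v),$$
where $C_1$ depends only on $J$. Suppose that
$$C_1\bar U(1+y^2)\le\kappa y/2\qquad\text{for all }y\in[\epsilon/2,S_*].\tag{13}$$
Then $\tilde S$ stays bounded, so $p$ does not vanish. Moreover, $S\le\epsilon$ from some fixed time until $T_2$.

For an extremal target, $\kappa$ can be made arbitrarily large by the choice of $v$. Taking $\epsilon\le\delta$ and $T_2$ large proves the lemma in this case.

**Step 3: non-extremal targets.** Take $v=0$, so that $\kappa=\sigma^2$. On (12),
$$G^k_{s,t}\le(1+\epsilon)e^{-\sigma^2(t-s)},\qquad g^k_{s,t}\le(1+\epsilon)e^{-M(t-s)/2}.$$
Suppose that $S\le\epsilon$ and $|u_t|\le h$ from some time on. By (5) and (6), after a further time depending only on $h$ and $\epsilon$,
$$S\le(|w|_1/\sigma^2+C\epsilon)h,\qquad |\chi|\le(|w|^2I(0)+C\epsilon)h.$$
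After another time $\bar\tau$, we obtain
$$|u_t|\le\big(\alpha\epsilon^{\beta-1}|w|_1/\sigma^2+\gamma/\gamma_c+C\epsilon\big)h.$$
Choose $\epsilon$ so that this factor is less than $1$, and then choose $U_0$ so that (13) holds. Neither choice involves $\bar\tau$. Finitely many iterations give $S\le\delta$ on an interval of length $\bar\tau$, provided $T_2$ is large enough. $\square$

**Theorem IV.2.** Assume the conclusion of Lemma IV.1 for a given $\bar\tau$. Let $q,\epsilon\in(0,1]$ and $\zeta=\inf\{t\ge0:S_t\ge\epsilon\}$. Suppose there are $C,r>0$ such that
$$\mathbb E\Big[\sup_{t\le s\le t+1}S^q_{s\wedge\zeta};\,t<\zeta\Big]\le C\delta^qe^{-rt},\qquad t\ge0,\tag{14}$$
for all delays bounded by $\bar\tau$ and all histories with $\delta=\max S<\epsilon$. Then there are $C',\lambda>0$ such that, for all these delays and all histories,
$$\mathbb E\sup_{t\le s\le t+1}d_B(\rho_s,\bar\rho)^q\le C'd_0^{\,q}e^{-\lambda t}.\tag{15}$$
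In particular, $\bar\rho$ is almost surely exponentially stable. If $q=1$, it is also exponentially stable in mean.

*Proof.* Let $0<\lambda\le r/2$ and $\phi(t)=e^{\lambda t}\,\mathbb E\sup_{[t,t+1]}V^q$. Let $F(t)\le e^{\lambda t}$ be the supremum of $\phi(s)$ over $s\le t$ and over all histories, delays and solutions.

**Step 1: histories near the target.** By (14), $\mathbb P(t<\zeta\le t+1)\le C\epsilon^{-q}\delta^qe^{-rt}$. Hence $\mathbb E[e^{\lambda\zeta};\zeta<\infty]=O(\delta^q)$. Split according to whether $\zeta>t+1$, $t<\zeta\le t+1$ or $\zeta\le t$, and restart at $\zeta$ in the last case. This gives
$$\phi(t)\le C_2\delta^q(1+F(t)),\tag{16}$$
with $C_2$ independent of $\lambda$.

**Step 2: arbitrary histories.** Fix $\delta_0\in(0,\epsilon)$ with $C_2\delta_0^q\le\frac12$, and take the corresponding $T,\pi_0$ from Lemma IV.1. Restart at $T_{\delta_0}\wedge T$, and apply (16) on $\{T_{\delta_0}\le T\}$. Since $\phi\le e^{\lambda T}$ on $[0,T]$, we get
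$$F(t)\le e^{\lambda T}\big(1+(1-\pi_0/2)F(t)\big).$$
Thus $F$ is bounded if $\lambda$ is small. This proves (15) when $d_0$ is bounded away from zero. For small $d_0$, we have $\delta\le\sqrt{2N}d_0$, and (15) follows from (16).

The almost sure statement follows from Markov's inequality and the Borel–Cantelli lemma. $\square$

### B. Feedback controller design

#### 1) Stabilizing gains

For $0<\gamma<\gamma_c$, let $r_*\in(0,M/2)$ be the unique solution of
$$\gamma\,e^{r_*\bar\tau}I(r_*)=\gamma_cI(0).$$
For $\gamma=0$, put $r_*=\infty$.

**Theorem IV.3.** Consider the closed loop (1)–(3).

**(a)** Suppose that $\theta+\gamma/\gamma_c<1$ and $U\le U_0$, with $U_0$ as in Lemma IV.1. In particular, no saturation is needed for an extremal target. Then, for every bounded delay, $\bar\rho$ is exponentially stable in mean and almost surely. If $\beta>1$, then
$$\limsup_{t\to\infty}\frac1t\log d_B(\rho_t,\bar\rho)\le-\min\{\eta M,r_*\}\qquad\text{a.s.}\tag{17}$$

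**(b)** Suppose that the target is extremal, $\beta>1$ and $\gamma=\gamma_c$. Then $\bar\rho$ is almost surely exponentially stable for every bounded delay.

**(c)** Suppose that the target is extremal and $\theta<1$, with $\gamma\ge0$ arbitrary. Then there is $\tau_0>0$ such that $\bar\rho$ is exponentially stable in mean and almost surely for every delay bounded by $\tau_0$.

For spin-$\frac12$ and $\beta=1$, the condition $\theta<1$ reads $\alpha<\eta M$. Thus (c) covers all parameters allowed in [1].

*Proof.* In each case we verify (14) and apply Theorem IV.2. Note that $\|S^\beta\|\le\epsilon^{\beta-1}\|S\|$.

**Step 1: stability in (a).** Substituting (7) and (8) into (9) gives
$$\|u\|\le C\delta+e^{r\bar\tau}\Big(\frac{\alpha\epsilon^{\beta-1}|w|_1}{\sigma^2/2-r}+4\gamma|w|^2I(r)+o(1)\Big)\|u\|.$$
As $\epsilon\to0$ and then $r\to0$, the coefficient of $\|u\|$ tends to $\theta+\gamma/\gamma_c<1$. Hence, for suitable $r,\epsilon>0$, we have $\|u\|+\|S\|\le C\delta$ uniformly in $T$. Now (10) gives (14) with $q=1$.

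**Step 2: the exponent in (a).** Let $\mu_0=\limsup t^{-1}\log S_t$. By Step 1, $\mu_0$ is a.s. negative and equals the Lyapunov exponent.

Fix $\mu<0$, a number $0<r<\min\{\beta|\mu|,r_*\}$ and a large integer $t_0$. On the event that $S_t\le e^{\mu t}$ throughout $[t_0-\bar\tau,t_0]$, restart at $t_0$. Let $\zeta$ be the infimum of the later times at which this inequality fails. Lemma III.2 applies with $\epsilon=e^{\mu(t_0-\bar\tau)}$.

Since $r<\beta|\mu|$, the norm $\|S^\beta\|$ is bounded uniformly in $T$. If $\gamma=0$, then (9) bounds $\|u\|$. If $\gamma>0$, then (8) and (9) bound $\|u\|$, because $r<r_*$ and $t_0$ is large. Taking a union over $t_0$, we conclude that
$$\int_0^\infty e^{r't}|u_t|\,dt<\infty\quad\text{a.s. on }\{\mu_0<\mu\},\qquad\text{for every }r'<r.$$

Since $Y_t/t\to0$, we have $G^k_{s,t}\le e^{o(t)-\sigma^2(t-s)}$ uniformly in $s\le t$. Formula (5), applied from a late time, therefore gives
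$$\mu_0\le\max\{-\sigma^2,-r_*,\beta\mu\}\qquad\text{a.s. on }\{\mu_0<\mu\}.$$
If $\mu_0$ is finite, let $\mu$ decrease to $\mu_0$ through rational values. Since $\beta\mu_0<\mu_0$, we obtain (17).

**Step 3: proof of (b).** Let $\varsigma$ be the common sign of the indices $k\ne0$. For $\vartheta>0$, change measure on $\mathcal F_T$ with density $\mathcal M_T$, where
$$\mathcal M_t=e^{-\varsigma\vartheta W_t-\vartheta^2t/2}.$$
Then $W$ has constant drift $-\varsigma\vartheta$, and the expectations in (11) are multiplied by $e^{-|k|\sigma\vartheta(t-s)}$. Lemma III.2 therefore holds under the new measure, with $I(r-\sigma\vartheta)$ in place of $I(r)$.

Take $r=2\vartheta^2$. As $\epsilon\to0$, the coefficient of $\|u\|$ in Step 1 now tends to
$$e^{2\vartheta^2\bar\tau}\,I(2\vartheta^2-\sigma\vartheta)/I(0).$$
Since $I'(0)>0$, this is less than $1$ for small $\vartheta$.

Put $\Xi_t=\mathbf 1_{t<\zeta}\sup_{t\le s\le t+1}S_{s\wedge\zeta}$. By (10), $\mathbb E[\mathcal M_{t+1}\Xi_t]\le C\delta e^{-2\vartheta^2t}$. Since $\mathbb E\mathcal M_{t+1}^{-1}=e^{\vartheta^2(t+1)}$, the Cauchy–Schwarz inequality gives
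$$\mathbb E\,\Xi_t^{1/2}\le C\delta^{1/2}e^{-\vartheta^2t/2}.$$
This is (14) with $q=\frac12$.

**Step 4: proof of (c).** Let $\bar\tau\le1$ and $r\le\sigma^2/4$. Take $\epsilon$ so small that the saturation is inactive on $\{S\le\epsilon\}$. Write $u_t=-4\gamma\chi_t+v_t$.

Only one $w_k$ is nonzero, and for that index
$$u\,w_k\mathrm{Re}\,\xi_k=u\chi\le|w|_1\,a_k|v|.$$
Using this in (5), the proof of (7) gives
$$\|S\|\le\delta+\Big(\frac{|w|_1}{\sigma^2/2-r}+o(1)\Big)\|v\|+o(1)\|u\|.$$
By (9), $\|u\|\le C\|S\|$. With $t'=t-\tau(t)$, on $\{t<\zeta\}$ we have
$$|v_t|\le(\alpha\epsilon^{\beta-1}+C\epsilon^2)S_{t'}+4\gamma|\chi_t-\chi_{t'}|.$$
For $t-s\le\bar\tau$, we have $\mathbb E\big[|g^k_{s,t}-1|\,\big|\,\mathcal F_s\big]\le C\sqrt{\bar\tau}$. Applying (6) from time $\max\{t',0\}$ thus yields
$$\|v\|\le C\delta+\big(\alpha\epsilon^{\beta-1}e^{r\bar\tau}+C\epsilon^2+C\sqrt{\bar\tau}\big)\|S\|.$$
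Combining these estimates gives $\|S\|\le C\delta+\theta'\|S\|$, where $\theta'$ can be made arbitrarily close to $\theta<1$ by taking $r,\epsilon,\bar\tau$ small. Then (10) gives (14) with $q=1$. $\square$

#### 2) Effect of a gain above the threshold

**Theorem IV.4.** Let $\beta>1$ and $\gamma>\gamma_c$, with any target, any $\alpha>0$ and any $U\in(0,\infty]$. There is a bounded periodic delay such that
$$\mathbb P(\rho_t\to\bar\rho)=0$$
for every history with $\mathrm{Tr}\rho_0^2<1$.

*Proof.* We use four steps: reduction to a linear model, construction of the delay, a one-period estimate, and escape from the target.

**Step 1: a linear model.** Let $T_0=2\pi/|\omega|$, or $T_0=1$ if $\omega=0$. Call the values $u(\rho_t)$, $t\in T_0\mathbb Z$, *samples*.

Let $L$ be a multiple of $T_0$. A *schedule* is a step function $d$ on $[0,L)$ such that $d=T_0-L$ on $[0,T_0)$ and $d(t)\in T_0\mathbb Z\cap[T_0,t]$ afterwards. It defines a delay $\tau(t)=t-d(t)\le L$, which we extend with period $L$. Thus each period begins by holding the first sample $A$ of the previous period. Afterwards it uses samples from the current period.

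For $k=\pm1$, put $\Gamma_k=4\gamma w_k^2$, and define
$$X^k_t=4\gamma w_k\,\mathrm{Re}\big(e^{ik\omega t}\xi_k(t)\big),\qquad Q_t=\alpha\Big(\sum_{j\ne0}a_j(t)^2\Big)^{\beta/2}.$$
Fix $\epsilon_1\in(0,1]$ such that the saturation is inactive on $\{S\le\epsilon_1\}$. On this set, a sample equals
$$p^{\beta/2}Q-p(X^1+X^{-1}).\tag{18}$$

Given the data $A$, $X^{\pm1}_0$ and $a_j(0)$, let $n=|A|+|X^1_0|+|X^{-1}_0|+Q_0$. The linear model on $[0,L]$ is
$$
\begin{aligned}
\hat Q_t&=\alpha\Big(\sum_{j\ne0}\big(\hat G^j_{0,t}a_j(0)\big)^2\Big)^{\beta/2},\\
\hat X^k_t&=\hat g^k_{0,t}X^k_0+\Gamma_k\int_0^t\hat g^k_{s,t}\,\hat u_s\cos\omega s\,ds.
\end{aligned}\tag{19}
$$
Its samples are $\hat Q-\hat X^1-\hat X^{-1}$. Its control $\hat u$ equals $A$ on $[0,T_0)$, and afterwards equals its sample at time $d(t)$. Let $B$ be its sample at time $T_0$.

Put $\nu=\min\{\beta-1,1\}/\beta$. Let $K$ denote variables of the form $C\exp(C\max_{[0,L]}|W|)$, where $C$ depends on $L$ and may change from line to line. We claim that, if $n\le1$ and $S\le\epsilon_1$ on $[0,L]$, then
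$$|u(\rho_{T_0})-B|+\sum_{k=\pm1}|X^k_L-\hat X^k_L|\le Kn^{1+\nu}.\tag{20}$$

Suppose that $|u|\le Kn$ and $|u-\hat u|\le Kn^{1+\nu}$ on $[0,iT_0)$, which is true for $i=1$. On $[0,iT_0]$, formula (5) gives $|a_j-G^j_{0,t}a_j(0)|\le Kn$, and hence $S\le Kn^{1/\beta}$. It follows that $|Y-W|\le\min\{C,Kn^{2/\beta}\}$. The ratios $G^j/\hat G^j$ and $g^k/\hat g^k$ are therefore within $Kn^{2/\beta}$ of $1$.

The mean value theorem now gives
$$|Q-\hat Q|\le Kn^{(\beta-1)/\beta}(n+n^{3/\beta})\le Kn^{1+\nu},$$
and (6) gives $|X^k-\hat X^k|\le Kn^{1+\nu}$. Also $Q+|X^k|\le Kn$. By (18) and $1-p\le S^2$, the induction hypothesis extends to the next interval. This proves (20).

Finally, put $\varkappa=1/24$. By Lemma A.2,
$$\mathbb P(|B|<yn)\le C_0y^\varkappa\qquad\text{for all }y>0,\tag{21}$$
with $C_0$ independent of the data and of the schedule.

**Step 2: amplification.** We show that, for any $\Lambda>1$ and $\varepsilon>0$, some schedule satisfies
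$$\mathbb P\big(|\hat X^1_L|+|\hat X^{-1}_L|<(\Lambda+1)n\big)\le\varepsilon\qquad\text{for all data.}\tag{22}$$

At first, allow the control after time $T_0$ to be an average of earlier samples. A *slot driven by* $(b,b')$ is an interval between two sampling times, of length $T$, on which $\hat u=b$ where $\cos\omega t\ge0$ and $\hat u=b'$ elsewhere. The sample at its right end $t$ is
$$-(H_+b-H_-b')+\hat Q_t-\sum_k\hat g^k_{t-T,t}\hat X^k_{t-T},\tag{23}$$
where
$$H_\pm=\sum_k\Gamma_k\int_{t-T}^t\hat g^k_{s,t}(\cos\omega s)_\pm\,ds.$$

The pairs $(H_+,H_-)$ of disjoint slots are independent and identically distributed. By time reversal, $H_\pm$ has the law of $\sum_k\Gamma_k\int_0^T\hat g^k_{0,s}(\cos\omega s)_\pm ds$. As $T\to\infty$, this increases to an integrable variable with mean
$$h_\pm=4\gamma|w|^2\int_0^\infty e^{-Ms/2}(\cos\omega s)_\pm\,ds.$$
We have $h_++h_-=\gamma/\gamma_c>1$ and $h_+-h_->0$.

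Fix the number of slots. By induction, the samples and the values of $\hat X^k$ at the ends of slots, divided by $n$, are tight uniformly in $T$ and in the data. Since $\hat G^j_{0,t}$ and $\hat g^k_{0,t}$ tend to zero, the last two terms of (23), divided by $n$, tend to zero in probability as $T\to\infty$.

A *block* consists of $\ell$ consecutive slots driven by the same pair. Its *output* is the average of their $\ell$ final samples. By the law of large numbers, the output is $-(h_+b-h_-b')$ plus an error. For any fixed number of blocks, these errors divided by $n$ are arbitrarily small in probability if first $\ell$ and then $T$ are chosen large. This holds uniformly in the data.

We now concatenate blocks from time $T_0$. Let $b_0=B$, and let $b_0'$ be the output of a block driven by $(B,B)$. Let $b_{i+1}$ and $b'_{i+1}$ be the outputs of blocks driven by $(b_i,b_i')$ and $(b_i',b_i)$. Up to the errors just described, all these variables are deterministic multiples of $B$, and
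$$b_0-b_0'=(1+h_+-h_-)B,\qquad b_{i+1}-b'_{i+1}=-\frac{\gamma}{\gamma_c}(b_i-b_i').$$
After $i$ rounds, one of the two multiples has a coefficient $c$ with $|c|\ge\frac12(\gamma/\gamma_c)^i$. End the period by holding the corresponding output $b$ for a time $T_0$.

Choose $y$ with $C_0y^\varkappa\le\varepsilon/4$, and then $i$ with $y(|c|y-1)\ge\Lambda+2$. Each of the following events has probability at least $1-\varepsilon/4$:

- $|B|\ge yn$, by (21);
- $|b-cB|\le n$, for suitable $\ell$ and $T$;
- $|\hat X^1_L+\hat X^{-1}_L|\ge y|b|$, by Lemma A.2 applied conditionally on the last interval, with all $a_j$ set to zero.

On their intersection, $|\hat X^1_L|+|\hat X^{-1}_L|\ge(\Lambda+2)n$.

It remains to remove the averages. Replace each average by rapid cyclic switching among its $\ell$ samples. This gives a genuine schedule with the same $L$. For every continuous path $W$, the finitely many weights
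$$\int\hat g^k_{s,t}\cos\omega s\;\mathbf 1_{\{d(s)=t'\}}\,ds,\qquad t,t'\in T_0\mathbb Z,$$
converge to their averaged values as the switching period tends to zero. Now $\hat X^k_L$ is linear in $A$, $X_0^{\pm1}$ and the sampled values of $\hat Q$, with coefficients polynomial in these weights. Hence $\hat X^k_L/n$ converges pathwise, uniformly in the data. Sufficiently fast switching therefore gives (22).

**Step 3: one period of the closed loop.** Put $C_3=2C_0+1$ and $\nu'=\nu\varkappa/2$. Choose $\Lambda$ and $\varepsilon$ such that
$$\Lambda^{-\varkappa/2}+2\sqrt{2\varepsilon C_3}\le\tfrac12,\qquad(1-2\varepsilon)\Lambda^{\nu'}\ge2,$$
and fix a schedule satisfying (22).

Let $n_j$ be the value of $n$ at the start of the period $[jL,(j+1)L]$, with $n_j=\infty$ if $p_{jL}=0$. By Lemma A.1, $n_j>0$ a.s. Set $Z_j=n_{j+1}/n_j$ if $S\le\epsilon_1$ throughout this period, and $Z_j=\infty$ otherwise.

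Choose $n_*\in(0,1]$ so small that the variable $K$ in (20) satisfies
$$\mathbb P(K>n^{-\nu/2})\le\min\{\varepsilon,n^{\nu'}\}\qquad\text{for }n\le n_*.$$
This is possible by Markov's inequality. Note that $n_{j+1}$ dominates both the modulus of the first sample of the period and $\sum_k|X^k_{(j+1)L}|$. Thus (20)–(22) give, on $\{n_j\le n_*\}$,
$$\mathbb P(Z_j<\Lambda\mid\mathcal F_{jL})\le2\varepsilon,\qquad \mathbb P(Z_j<y\mid\mathcal F_{jL})\le C_3y^\varkappa\quad\text{for }y\ge n_j^{\nu/2}.\tag{24}$$

Call period $j$ *exceptional* if $Z_j<n_j^{\nu/2}$. This has conditional probability at most $C_3n_j^{\nu'}$. Integrating (24) also yields
$$\mathbb E\big[Z_j^{-\varkappa/2};\,j\text{ not exceptional}\mid\mathcal F_{jL}\big]\le\Lambda^{-\varkappa/2}+\int_0^\infty\min\{2\varepsilon,C_3y^{-2}\}\,dy\le\tfrac12.\tag{25}$$

**Step 4: escape.** Fix $j_0$. Let $j^*$ be the first $j\ge j_0$ such that $n_j>n_*$ or $S$ exceeds $\epsilon_1$ somewhere in $[j_0L,jL]$. Put $\tilde n_j=n_j$ for $j<j^*$ and $\tilde n_j=\Lambda n_*$ for $j\ge j^*$.

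By (24), $\mathbb E[\tilde n_{j+1}^{\nu'}\mid\mathcal F_{jL}]\ge2n_j^{\nu'}$ on $\{j<j^*\}$. Summing the expected increments gives
$$\mathbb E\sum_{j_0\le j<j^*}n_j^{\nu'}\le(\Lambda n_*)^{\nu'}.$$
Consequently, there are a.s. only finitely many exceptional periods before $j^*$.

Now fix $j_1\ge j_0$. Let $E_j$ be the event that $j<j^*$ and that none of the periods $j_1,\dots,j-1$ is exceptional. Since $n_j\le1$ on $E_j$, iterating (25) gives
$$\mathbb P(E_j\mid\mathcal F_{j_1L})\le\mathbb E\big[n_j^{-\varkappa/2};E_j\mid\mathcal F_{j_1L}\big]\le2^{-(j-j_1)}n_{j_1}^{-\varkappa/2}\longrightarrow0.$$
So on $\{j^*=\infty\}$ there are a.s. infinitely many exceptional periods. Hence $j^*<\infty$ a.s., for every $j_0$. Convergence to $\bar\rho$ would imply $j^*=\infty$ for some $j_0$, so it has probability zero. $\square$

Theorems IV.3(a), IV.3(b) and IV.4 together give the following criterion.

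**Corollary IV.5.** Let the target be extremal, and let $\alpha>0$, $\beta>1$, $\gamma\ge0$ and $U=\infty$. Then $\bar\rho$ is almost surely exponentially stable for every bounded deterministic delay if and only if
$$2J\gamma\int_0^\infty e^{-Mt/2}|\cos\omega t|\,dt\le1.$$

## V. Numerical Example

The threshold does not depend on $\alpha$, $\beta>1$ or $\eta$. For spin-$\frac12$, it equals $M/2$ at $\omega=0$ and tends to $\pi M/4$ as $|\omega|\to\infty$. At $\omega=0$, the rate $r_*$ solves $r_*+\gamma e^{r_*\bar\tau}=M/2$.

The simulations in [1] use $\omega=0$, $M=1$, $\eta=0.3$, $\alpha=7.61$, $\beta=5$ and $\gamma=10$. Here $\gamma_c=0.5$. This controller tolerates small delays by Theorem IV.3(c), but it fails under some bounded delay by Theorem IV.4.

Lowering the gain to $\gamma\le0.5$ makes it stabilizing for every bounded delay. If $\gamma\le0.2\,e^{-0.3\bar\tau}$, then (17) bounds the Lyapunov exponent by $-0.3=-\eta M$, which is the bound obtained in [2] without delay.

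## VI. Conclusions and Future Works

For $\beta>1$ and extremal targets, we have determined exactly which gains make the feedback (2) almost surely exponentially stabilizing under all bounded deterministic delays. For the other eigenstates, formula (4) separates stability from instability when the feedback is saturated at a sufficiently low level.

The critical gain for non-extremal targets and the exact threshold for $\beta=1$ are not settled here. The delay in Theorem IV.4 is discontinuous and reuses old samples out of order, so narrower classes of delays may allow larger gains. Delays that depend on the measurement record would need a different argument, since (9) uses that $t-\tau(t)$ is deterministic.

## Appendix

The first lemma is a version, for delayed controls, of a consequence of [2, Lemma 4.3].

**Lemma A.1.** If $\mathrm{Tr}\rho_0^2<1$, then a.s. $\mathrm{Tr}\rho_t^2<1$ for all $t\ge0$.

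*Proof.* Let $P=1-\mathrm{Tr}\rho^2$ and $\tilde J=J_z-\mathrm{Tr}(J_z\rho)$. Itô's formula gives
$$dP=\Big(M(1-\eta)\|[J_z,\rho]\|_{\rm HS}^2-4\sigma^2\mathrm{Tr}(\tilde J\rho\tilde J\rho)\Big)dt-4\sigma\,\mathrm{Tr}(\tilde J\rho^2)\,dW.$$
Both traces are polynomials in $\rho$ that vanish on pure states. The distance from $\rho$ to the pure states is $O(1-\lambda_{\max}(\rho))=O(P)$, so both traces are $O(P)$. Thus $dP=(c_0+c_1P)dt+c_2P\,dW$, with $c_0\ge0$ and $c_1,c_2$ bounded and adapted. Variation of constants gives $P_t>0$. $\square$

We use the Carbery–Wright inequality [17] in the following form. There is an absolute constant $C$ such that every real polynomial $\mathcal N$ of degree at most two in finitely many jointly Gaussian variables satisfies
$$\mathbb P\big(|\mathcal N|<y\|\mathcal N\|_{L^2}\big)\le Cy^{1/2}\qquad\text{for all }y>0.$$
The inequality passes to $L^2$ limits of such polynomials.

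**Lemma A.2.** Let $\beta>1$ and $\gamma>0$. Consider (19) on $[0,T_0]$ with constant control $A$, arbitrary real $X_0^{\pm1}$ and arbitrary $a_j(0)\ge0$. Then (21) holds with $C_0$ independent of these data.

*Proof.* Let $h>0$ be small, put $t_0=T_0-h$, and condition on $\mathcal F_{t_0}$. Write
$$x_k=\hat X^k_{t_0},\qquad q=\hat Q_{t_0},\qquad \mathfrak m=|x_1|+|x_{-1}|+q+h|A|.$$
For a function $\varphi$ on $[0,h]$, define the orthogonal variables
$$\mathcal I_1(\varphi)=\int_0^h\varphi(s)\,dW_{t_0+s},\qquad \mathcal I_2(\varphi)=\int_0^h\!\int_0^{s'}\varphi(s)\,dW_{t_0+s}\,dW_{t_0+s'}.$$

There are $\mathcal F_{t_0}$-measurable probability weights $\pi_j$ on the nonzero indices such that
$$\hat Q_{T_0}=q\Big(\sum_j\pi_j(\hat G^j_{t_0,T_0})^2\Big)^{\beta/2}.$$
Let $\bar\jmath$ and $\mathsf v$ be the mean and variance of $j$ under $\pi$. Put
$$q'=\beta\bar\jmath\,q,\qquad q''=(\beta^2\bar\jmath^{\,2}+2\beta\mathsf v)\,q.$$
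Since $\bar\jmath^{\,2}+\mathsf v\ge1$, we have $q''\ge\beta q$. Also $|q'|+q''\le Cq$.

Expand (19) to second order in the increments of $W$, using $\cos\omega s=1+O(h^2)$ on $[t_0,T_0]$. This gives $B=\mathcal N+\mathcal E$, where $\mathbb E[|\mathcal E|\mid\mathcal F_{t_0}]\le Ch^{3/2}\mathfrak m$ and
$$
\begin{aligned}
\mathcal N=m_0&+\sigma\,\mathcal I_1\big(q'-x_1+x_{-1}-(\Gamma_1-\Gamma_{-1})As\big)\\
&+\sigma^2\,\mathcal I_2\big(q''-x_1-x_{-1}-(\Gamma_1+\Gamma_{-1})As\big).
\end{aligned}
$$
The constant term is $\mathcal F_{t_0}$-measurable and satisfies
$$m_0=q-x_1-x_{-1}-(\Gamma_1+\Gamma_{-1})Ah+O(h\mathfrak m).$$

Since $\Gamma_1+\Gamma_{-1}>0$, the Itô isometry shows that the conditional $L^2$ norm of $\mathcal N$ is at least
$$ch\big(|m_0|+|q'-x_1+x_{-1}|+|q''-x_1-x_{-1}|+h|A|\big).$$
Because $q''-q\ge(\beta-1)q$, the bracket controls $q$ up to $O(h\mathfrak m)$. It then controls $x_1+x_{-1}$ and $x_1-x_{-1}$ as well. For small $h$, the norm is therefore at least $c'h\mathfrak m$. The Carbery–Wright and Markov inequalities give
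$$\mathbb P\big(|B|<h^{5/4}\mathfrak m\big)\le Ch^{1/8}.$$

Solving (19) backwards from $t_0$ gives $n\le K(|A|+|x_1|+|x_{-1}|+q)$, where $K=C\exp(C\max_{[0,T_0]}|W|)$ is integrable. Hence $\mathfrak m\ge h^{7/4}n$ outside an event of probability at most $Ch^{3/4}$. We conclude that $\mathbb P(|B|<h^3n)\le Ch^{1/8}$. This is (21) for small $y=h^3$, and enlarging $C_0$ covers all $y>0$. $\square$
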